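# QUANTUM ALGORITHMS FOR DYNAMIC RISK: A SUPERPOLYNOMIAL SPEEDUP FOR RECURSIVE ENTROPIC RISK ESTIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

A dynamic risk measure evaluates an uncertain loss one period at a time, so it depends on when uncertainty is resolved as well as on the final distribution. The standard smooth example is recursive entropic risk, which also gives the value function of KL-regularized planning. Known quantum algorithms for risk estimation gain a quadratic factor. We show that over many periods the gain exceeds every polynomial. For any $H$-step simulator with losses in $[0,1]$ and risk aversions at most $\lambda$, we estimate the risk to accuracy $\varepsilon$ with $\widetilde O(He^{\lambda/2}/\varepsilon)$ quantum queries, and we give a matching lower bound. Classically, for $\lambda\le\ln H$, constant accuracy already requires $H^{\Omega(\lambda/\log\lambda)}$ queries. At $\lambda=\ln H$ the costs are $\widetilde O(H^{3/2})$ and $H^{\Omega(\log H/\log\log H)}$. At unit risk aversion we determine the classical complexity to be $H^{\Theta(\log\log(1/\varepsilon))}$ for small $\varepsilon\ge1/H$. The separation extends to risk-sensitive bandits, regularized planning, and a coherent risk measure.

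## 1 Introduction

Portfolios, treatment plans and controllers face risk over many periods. The usual way to evaluate them consistently is to apply a one-period risk measure recursively, from the last period back to the first (Kreps & Porteus, 1978; Ruszczyński, 2010). Different steps may carry different risk aversions. A planner may trust one part of a model and distrust another, or control some steps and average over the rest.

Quantum access to a simulator accelerates the one-period problem. Anonymous (2026) shows that the conditional value-at-risk (CVaR) at tail level $\alpha$ takes $\widetilde\Theta(\alpha^{-1/2}\varepsilon^{-1})$ queries, against $O(\alpha^{-1}\varepsilon^{-2})$ classical samples, and builds bandit algorithms on this estimator. That paper also finds that its bound overtakes the classical one only at very small $\varepsilon$. Quadratic speedups often have this difficulty (Babbush et al., 2021). A different one-period risk measure cannot avoid it, because $q$ queries to a state-preparation oracle with arbitrary garbage can be simulated from $O(q^2)$ samples (Tang et al., 2025).

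We ask whether the quadratic limit persists over many periods, and prove that it does not. The problem is the ordinary entropic recursion, with no promise on the simulator. A quantum computer evaluates it at a cost nearly linear in the horizon. Classically, the *exponent* of the horizon grows without bound with the risk aversion and with the accuracy.

Both facts concern the timing of information. To learn at which step an outcome was decided, a classical algorithm has to branch its simulation. When that timing in turn controls the timing of earlier information, the costs of branching multiply. A quantum algorithm can run the simulator backwards, after which the step at which information arrived is the position of the last nonzero register.

**Table 1:** Query complexity. The classical entries in the last three rows assume large $H$, $\lambda\le\ln H$ and $\varepsilon\ge1/H$. Exact ranges are in the theorems.

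| Objective | Classical | Quantum |
|---|---|---|
| One-period CVaR (Anonymous, 2026) | $O(\alpha^{-1}\varepsilon^{-2})$ | $\widetilde\Theta(\alpha^{-1/2}\varepsilon^{-1})$ |
| Recursive entropic risk **(this paper)** | $H^{\Omega(\lambda/\log\lambda)}$ | $\widetilde\Theta(He^{\lambda/2}\varepsilon^{-1})$ |
| Case $\lambda=\ln H$, $\varepsilon=1/8$ | $H^{\Omega(\log H/\log\log H)}$ | $\widetilde O(H^{3/2})$ |
| Case $\lambda=1$, $\varepsilon\le1/2500$ | $H^{\Theta(\log\log(1/\varepsilon))}$ | $\widetilde\Theta(H\varepsilon^{-1})$ |

**Contributions.**

- A quantum estimator for recursive entropic risk on every simulator (Theorem 3), optimal in $H$, $e^\lambda$ and $\varepsilon$ up to logarithmic factors (Theorem 6). Its number of loss evaluations does not depend on $H$.
- A superpolynomial classical lower bound (Theorem 5), valid even when all transitions are known fair coin flips.
- A classical upper bound (Proposition 7) that matches the exponent of Theorem 5 up to a factor $O(\log 2\lambda)$.
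- Superpolynomial separations for bandits (Corollary 4), regularized planning, and a coherent risk measure (Section 7).

## 2 Preliminaries

**Recursive entropic risk.** We work with losses, so smaller is better. For a bounded random variable $Y$, put
$$\rho_\theta(Y)=\theta^{-1}\ln\mathbb E e^{\theta Y},\qquad \rho_0(Y)=\mathbb EY .$$
This is increasing in $\theta$ and in $Y$. It commutes with adding constants, so it is 1-Lipschitz in the supremum norm.

A simulator is a Markov chain on finite state sets, with a fixed start $x_0$, kernels $P_1,\dots,P_H$, and a terminal loss $L(X_H)\in[0,1]$. States may record the history, so path-dependent and cumulative losses are included. Given known risk aversions $\theta_1,\dots,\theta_H\in[0,\lambda]$, where $\lambda\ge1$, define
$$V_H=L,\qquad V_{t-1}(x)=\rho_{\theta_t}\big(V_t(Y)\big)\ \text{ with }Y\sim P_t(x,\cdot),\qquad V=V_0(x_0).\tag{1}$$
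The task is to estimate $V$ to additive accuracy $\varepsilon$.

If all $\theta_t$ are equal, (1) collapses to a single expectation. In general it does not. A unit loss of probability $e^{-\lambda}$ changes $\mathbb Ee^{\lambda Y}$ by a constant, so $e^{-\lambda}$ plays the role of the tail level $\alpha$.

**Access model.** A classical query either samples $P_t(x,\cdot)$ at a chosen $(t,x)$ or evaluates $L$ at a chosen state. A quantum query applies one of
$$|t,x\rangle|0\rangle\mapsto|t,x\rangle\sum_y\sqrt{P_t(x,y)}\,|y\rangle|\psi_{t,x,y}\rangle,\qquad |x\rangle|0\rangle\mapsto|x\rangle|L(x)\rangle,\tag{2}$$
or an inverse or controlled version. Both unitaries are controlled by their first register, and the unit vectors $|\psi_{t,x,y}\rangle$ are arbitrary. This is the indexed qsample model of Anonymous (2026), applied to each transition. The notation $\widetilde O$ hides polynomials in $\lambda$, $\log(H/\varepsilon)$ and $\log(1/\delta)$.

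**Amplitude estimation.** If a circuit $W$ has a real amplitude $\langle0|W|0\rangle$, then $O(\eta^{-1}\log(1/\delta))$ controlled uses of $W$ and $W^\dagger$ estimate it to accuracy $\eta$ with probability $1-\delta$. This follows from Brassard et al. (2002, Theorem 12), applied to the Hadamard test and followed by a median.

## 3 Quantum estimation of recursive risk

### 3.1 Arithmetic and harmonic means via a resolvent

We first solve a different recursion. Consider a finite $D$-step process, and let $\mathsf E_i$ be conditional expectation given its first $i$ steps. Give each step a sign $\sigma_i\in\{\pm1\}$. Starting from a positive terminal variable $w_D$, set
$$w_{i-1}=\begin{cases}\mathsf E_{i-1}w_i&\text{if }\sigma_i=+1,\\ \big(\mathsf E_{i-1}w_i^{-1}\big)^{-1}&\text{if }\sigma_i=-1.\end{cases}\tag{3}$$
Put $z_i=(w_i-1)/(w_i+1)$. On the $L^2$ space of the process, let $Z$ be multiplication by $z_D$. For $|c|<1$, let
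$$R_c=c\,\mathsf E_0+\sum_{i=1}^D\sigma_i(\mathsf E_i-\mathsf E_{i-1}).\tag{4}$$

**Lemma 1 (Resolvent identity).** *We have $\|R_c\|\le1$, $\|Z\|<1$, and*
$$\big\langle\mathbf 1,(I-ZR_c)^{-1}Z\mathbf 1\big\rangle=\frac{z_0}{1-cz_0}.\tag{5}$$

The proof is in Appendix A. The lemma replaces a nonlinear recursion of any depth by a geometric series whose ratio does not depend on the depth.

The operator $R_c$ is a martingale transform, and it is cheap on a quantum computer. Let $A$ be the circuit that simulates the $D$ steps into $D$ fresh registers. Conjugation by $A$ turns $\mathsf E_i$ into the test that all registers after the $i$th are zero. The sum in (4) then becomes multiplication by $\sigma_i$, where $i$ is the last nonzero register. If all signs are equal, this is the reflection used in amplitude estimation.

### 3.2 From two means to all risk aversions

Under the substitution $w=e^{\lambda(V_t-1/2)}$, step $t$ of (1) becomes the power mean of order $\theta_t/\lambda\in[0,1]$. The next lemma builds every such mean from a short sequence of arithmetic and harmonic means.

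**Lemma 2 (Reduction to two means).** *For $0<\varepsilon\le1/2$ there is a process with*
$$D=O\big(H\lambda\,(\lambda+\log(H/\varepsilon))^2\big)$$
*steps and known signs, each step using at most one transition query, with the following property. It produces a terminal state $X_H$, and recursion (3) started from $w_D=e^{\lambda(L(X_H)-1/2)}$ gives $w_0=e^{\lambda(\widetilde V-1/2)}$, where $\widetilde V\in[0,1]$ and $|\widetilde V-V|\le\varepsilon/2$.*

Each transition is replaced by rounds of proposing a successor and then accepting or rejecting it. Proposals are averaged arithmetically and acceptance coins harmonically. The law of the acceptance probability determines the order of the resulting power mean. Appendix B gives the construction.

Summing the series in (5) term by term would lose extra powers of $e^\lambda$. Two refinements avoid this. First, for a guess $v\in[0,1]$, take $c=\tanh(\lambda(v-1/2)/2)$ and define
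$$a_0=-c,\qquad a_k=(1-c^2)\big\langle\mathbf 1,(ZR_c)^{k-1}Z\mathbf 1\big\rangle\quad(k\ge1).$$
Since $z_0=\tanh(\lambda(\widetilde V-1/2)/2)$, Lemma 1 gives
$$\sum_{k\ge0}a_k=\frac{z_0-c}{1-cz_0}=\tanh\frac{\lambda(\widetilde V-v)}2.\tag{6}$$
This can be inverted stably when $v$ is within $1/\lambda$ of $\widetilde V$. Second, the weighted partial sum
$$F_M(v)=\sum_{k<M}(1-k/M)\,a_k$$
is exactly one amplitude of a circuit that runs $A$ and $A^\dagger$ only $M$ times each (Appendix C).

**Algorithm 1: RecursiveRiskEst**

1. Build the process of Lemma 2, and set $M=\lceil e^{\lambda/2}(\lambda+\ln(32/\varepsilon))\rceil$.
2. For each $v\in\{j/\lceil\lambda\rceil:0\le j\le\lceil\lambda\rceil\}$, estimate $F_M(v)$ and $F_{2M}(v)$ to accuracy $\varepsilon/32$, with total failure probability $\delta$.
3. Set $\hat\tau(v)=2\hat F_{2M}(v)-\hat F_M(v)$, and choose $v$ minimizing $|\hat\tau(v)|$.
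4. Return $\hat V=v+(2/\lambda)\operatorname{artanh}\hat\tau(v)$.

**Theorem 3 (Quantum estimation).** *Let $\varepsilon,\delta\in(0,1/2]$. On every simulator, Algorithm 1 satisfies $\mathbb P(|\hat V-V|\le\varepsilon)\ge1-\delta$. It makes*
$$Q_L=O\!\left(\frac{e^{\lambda/2}}{\varepsilon}\,\lambda\Big(\lambda+\log\frac1\varepsilon\Big)\log\frac{\lambda}{\delta}\right)\tag{7}$$
*loss queries and $O(DQ_L)=\widetilde O(He^{\lambda/2}/\varepsilon)$ transition queries. The same holds for $\theta_t\in[-\lambda,\lambda]$.*

With $\alpha=e^{-\lambda}$, the total is the one-period CVaR rate $\alpha^{-1/2}\varepsilon^{-1}$ multiplied by the cost of one trajectory.

## 4 Bandit algorithms

Let each of $K$ arms be an $H$-step simulator, such as a fixed policy in an unknown environment. Assume a unique arm $i^\star$ of least risk, and let $\Delta_i$ be the excess risk of arm $i$. As in Anonymous (2026), each query names one arm and incurs that arm's gap as regret.

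**Corollary 4 (Bandits).** *With probability $1-\delta$, a quantum algorithm identifies $i^\star$ using $\widetilde O(He^{\lambda/2}\sum_{i\ne i^\star}\Delta_i^{-1})$ queries, and has regret $\widetilde O(KHe^{\lambda/2})$ over any $T$ queries. Here $\widetilde O$ also hides logarithms of $K$ and, respectively, of the inverse gaps and of $T$.*

*For $\lambda=\ln H$ and two arms with gap at least $1/8$, classical identification requires $T_0=H^{\Omega(\log H/\log\log H)}$ queries. For $T<T_0$, the worst-case classical expected regret exceeds $T/48$.*

The upper bounds use the observation of Anonymous (2026) that elimination needs only an $(\varepsilon,\delta)$ estimator. The lower bounds use the instances of the next section. Both are proved in Appendix G.

## 5 Lower bounds

**Theorem 5 (Classical lower bound).** *There is an absolute constant $H_0$ with the following property. Let $H\ge H_0$, $1\le\lambda\le\ln H$, $1/H\le\varepsilon\le1/8$, and*
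$$m=\max\left\{\Big\lfloor\frac{\lambda}{2\ln(14\lambda)}\Big\rfloor,\ \Big\lfloor\log_2\log_{50}\frac1\varepsilon\Big\rfloor\right\}.\tag{8}$$
*Let each transition append a fair bit to the state. There is a schedule $\theta_t\in[0,\lambda]$ for which any randomized algorithm that estimates $V$ to accuracy $\varepsilon$ with probability $2/3$, for every $L:\{0,1\}^H\to\{0,1\}$, makes at least $H^{m/5}/6$ loss queries.*

*Proof sketch.* Divide the horizon into $m$ blocks in which risk-averse and risk-neutral steps alternate. Each block has a hidden bit. A hidden random walk moves at the averse steps if the bit is 1, and at the neutral steps if it is 0. Its endpoint sets the bias of the next block's bit, and the final bit is the loss.

The endpoint has the same law in both cases, but the risks differ. If a rare endpoint triggers a 1, the averse evaluation treats it as almost certain, while the neutral evaluation almost ignores it. A gap between the two continuation values therefore shrinks by only $O(\lambda^{-1}\log 2\lambda)$ per block.

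On the other hand, the two walks differ only by a shift of one step. They can be coupled so that a query below a block rarely depends on the block's bit. Each block thus multiplies the query cost by a power of $H$. Appendix D gives the full proof. □

Theorems 3 and 5 give the separations in Table 1. They also give every polynomial separation with all parameters other than $H$ held constant. For each $k$ there is a fixed $\lambda$ for which, at accuracy $1/8$, the quantum cost is $\widetilde O(H)$ and the classical cost is $\Omega(H^k)$.

**Theorem 6 (Quantum lower bound).** *For $H\ge2$, $\lambda\ge1$ and $\varepsilon\le1/(9\lambda)$, estimating $V$ to accuracy $\varepsilon$ with probability $2/3$ requires $\Omega\big(He^{\lambda/2}/(\lambda\varepsilon)\big)$ quantum queries in the worst case.*

The proof, in Appendix E, is an adversary argument. A rare loss must be counted, and recognizing it requires following a whole trajectory.

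## 6 The remaining $\log\lambda$ gap

The classical exponent in Theorem 5 is nearly the true one.

**Proposition 7 (Classical upper bound).** *For $\theta_t\in[0,\lambda]$ and $\varepsilon\le1/8$, a classical algorithm estimates $V$ to accuracy $\varepsilon$ with probability $2/3$ using $(He^\lambda/\varepsilon)^{O(\lambda+\log\log(1/\varepsilon))}$ queries.*

The algorithm is sampled policy iteration (Appendix F). In the range of Theorem 5, its cost is $H^{O(\lambda+\log\log(1/\varepsilon))}$. So the dependence of the exponent on $\varepsilon$ is tight, and its dependence on $\lambda$ lies between $\lambda/\log\lambda$ and $\lambda$. We leave this factor open. It arises because our construction uses events of probability about $1/\lambda$, and the averse evaluation pays the logarithm of that probability in each block.

## 7 Implications and applications

**Regularized planning.** Consider a finite-horizon Markov decision process with total reward in $[0,1]$. Penalize a policy by $1/\lambda$ times its cumulative KL divergence from a reference policy. The optimal value obeys the soft Bellman equation. This is (1) with $L$ read as the reward, $\theta=\lambda$ at action choices, and $\theta=0$ at transitions. Theorem 3 therefore computes it with $\widetilde O(He^{\lambda/2}/\varepsilon)$ queries, for any number of states and actions.

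The instances of Theorem 5 are of this form, with two actions and a uniform reference policy. The agent picks the next bit at an averse step, and its action is ignored at a neutral step. Hence the same superpolynomial separation holds for regularized planning.

**A coherent risk measure.** Let $S\subseteq\{1,\dots,H\}$ be the set of steps at which the model is distrusted. Let $\mathcal Q_S$ be the set of path laws whose conditional laws at all other steps agree with those of the simulator's law $P$. Define
$$\mathcal R_{S,\alpha}(L)=\max\{\mathbb E_QL:\ Q\in\mathcal Q_S,\ \mathrm{KL}(Q\|P)\le\ln(1/\alpha)\}.\tag{9}$$
As a maximum of expectations, this is coherent. When $S$ contains every step, it is the entropic value-at-risk of Ahmadi-Javid (2012).

**Corollary 8 (Coherent risk).** *Quantumly, $\widetilde O(H\alpha^{-1/\varepsilon}\varepsilon^{-2})$ queries estimate (9) to accuracy $\varepsilon$. For $\varepsilon=1/16$ and $\alpha\ge1/H$ this is polynomial in $H$, while for some $S$ and some such $\alpha$ the classical cost is $H^{\Omega(\log H/\log\log H)}$.*

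### 7.1 Limitations

The results concern queries and need coherent, invertible access to the simulator. The classical lower bound is a worst-case asymptotic statement with large constants, and we report no experiments. By Proposition 7, the advantage in the regimes of Table 1 is at most quasipolynomial. We prove no corresponding separation for iterated CVaR.

## 8 Related work

**Quantum risk estimation.** Quadratic speedups are known for means (Montanaro, 2015), CVaR (Woerner & Egger, 2019; Anonymous, 2026), and other one-period risk measures (Laudagé & Turkalj, 2022). The closest multi-period results treat nested expectations of fixed depth and also gain a quadratic factor (Blanchet et al., 2025; Sun et al., 2026).

Dunjko et al. (2017) obtain exponential advantages in specially built environments that encode oracle problems. Theorem 3 applies to every simulator. Symmetry often rules out large speedups, but the symmetries of deep trees need not (Ben-David et al., 2020).

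**Classical planning.** Exponential utility in control goes back to Howard & Matheson (1972). Sparse sampling has cost independent of the number of states but exponential in the horizon (Kearns et al., 2002). Grill et al. (2019) use the smoothness of entropy regularization to obtain $\widetilde O(\varepsilon^{-4})$ samples at a fixed discount factor. Proposition 7 builds on the view of policy iteration as Newton's method (Puterman & Brumelle, 1979) and on its quadratic convergence under regularization (Cen et al., 2022).

**Sources of the techniques.** Recursion (3) computes the conductance of a series-parallel network. Quantum algorithms for such networks and for effective resistance appear in Jeffery & Kimmel (2017) and Apers et al. (2026). Lemma 1 is a martingale form of the resolvent expansions used for composite materials (Eyre & Milton, 1999). Lemma 2 adapts fixed-point constructions of operator means (Lim & Pálfia, 2012; Pálfia, 2016). The circuit for $F_M$ uses the counter construction of Belovs et al. (2024). Our removal of one block at a time follows the idea behind conflict complexity (Gavinsky et al., 2019). To our knowledge, the resulting algorithm for (1), the hard instances and the separation are new.

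## 9 Conclusion and future work

Recursive entropic risk can be estimated quantumly at a cost nearly linear in the horizon, while no classical bound of the form $f(\lambda,\varepsilon)H^{O(1)}$ is possible. The quadratic limit for one-period risk therefore does not extend to dynamic risk.

Three questions remain. The first is the factor $\log\lambda$ of Section 6. The second is which other one-period risk measures admit a reduction like Lemma 2. The third is whether (9) has an efficient quantum estimator when its entropy constraint is replaced by the CVaR constraint $dQ/dP\le1/\alpha$.

## A Proof of Lemma 1

The operators $\mathsf E_0$ and $\mathsf E_i-\mathsf E_{i-1}$ are mutually orthogonal projections, so $\|R_c\|\le1$. The space is finite and $|z_D|<1$, so $\|Z\|<1$.

For $z=(w-1)/(w+1)$, we have $z/(1-z)=(w-1)/2$ and $z/(1+z)=(1-w^{-1})/2$. Both cases of (3) therefore read
$$\frac{z_{i-1}}{1-\sigma_iz_{i-1}}=\mathsf E_{i-1}\frac{z_i}{1-\sigma_iz_i}.\tag{10}$$

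Let $f=(I-ZR_c)^{-1}Z\mathbf 1$ and $g=\mathbf 1+R_cf$, so that $f=z_Dg$. Write $f_i=\mathsf E_if$ and $g_i=\mathsf E_ig$. We show by downward induction that $f_i=z_ig_i$. This holds at $i=D$.

By (4), $g_i-g_{i-1}=\sigma_i(f_i-f_{i-1})$. Hence
$$k:=g_i-\sigma_if_i=g_{i-1}-\sigma_if_{i-1}$$
depends only on the first $i-1$ steps. If $f_i=z_ig_i$, then $f_i=kz_i/(1-\sigma_iz_i)$. Applying $\mathsf E_{i-1}$ and (10) gives
$$f_{i-1}=\frac{kz_{i-1}}{1-\sigma_iz_{i-1}},\qquad g_{i-1}=k+\sigma_if_{i-1}=\frac{k}{1-\sigma_iz_{i-1}},$$
which completes the induction.

Finally, $g_0=1+cf_0$. So $f_0=z_0(1+cf_0)$, which is (5). □

## B Proof of Lemma 2

Put $\kappa=e^\lambda$ and $\zeta=\varepsilon/(2H)$. Fix a stage $t$ and a current state $x$, and let $p=\theta_t/\lambda$. Let $w(Y)\in[\kappa^{-1/2},\kappa^{1/2}]$ be a continuation value, where $Y\sim P_t(x,\cdot)$. Let $\bar w=(\mathbb Ew^p)^{1/p}$, read as the geometric mean when $p=0$. We approximate $\ln\bar w$ to accuracy $\zeta$.

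*Step 1 (integral representation).* For $y>0$ and $s\in[0,1]$, let
$$g(y)=\frac{y^p-1}{p},\qquad\phi_s(y)=\frac{y-1}{1+s(y-1)},$$
with $g=\ln$ when $p=0$. For every $u>0$,
$$\mathbb E\,g(w/u)=g(\bar w/u).\tag{11}$$

Let $\mu$ be the $\mathrm{Beta}(1-p,1+p)$ law, or the point mass at 0 when $p=1$. Then $g=\int\phi_s\,\mu(ds)$. To see this, note that the $k$th moment of $\mu$ is $(1-p)\cdots(k-p)/(k+1)!$. The two sides therefore have the same Taylor series at $y=1$, and both are analytic on $(0,\infty)$. For $p<1$, the density of $\mu$ is $\frac{\sin\pi p}{\pi p}\big(\frac{1-s}{s}\big)^p$, which is at most 1 on $[1/2,1]$.

*Step 2 (discretization).* For an even integer $N$, obtain $\mu_N$ by rounding $s$ down to a multiple of $1/N$, and set $g_N=\int\phi_s\,\mu_N(ds)$. Since $\partial_s\phi_s=-\phi_s^2$, we have
$$1-1/y\le\phi_s(y)\le y-1,\qquad |g_N-g|\le\kappa^2/N\ \text{ on }[1/\kappa,\kappa].\tag{12}$$
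The density bound gives
$$1\le\Lambda:=\int\frac{\mu_N(ds)}{1-s}\le2+\sum_{j\le N/2}\frac1j\le\bar\Lambda:=3+\ln N .$$
Let $\nu(s)=\mu_N(s)/(\Lambda(1-s))$, which is a probability distribution. The identity $(s+(1-s)/y)^{-1}=1+(1-s)\phi_s(y)$ yields
$$\Phi(y):=\mathbb E_{s\sim\nu}\Big(s+\frac{1-s}y\Big)^{-1}=1+\frac{g_N(y)}\Lambda .\tag{13}$$
By its definition, $\Phi(y)$ lies between 1 and $y$.

*Step 3 (the process).* Replace stage $t$ by $J+1$ rounds of two steps each.

- With sign $+1$, draw a proposal $Y\sim P_t(x,\cdot)$ and, independently, $s\sim\nu$. In the last round use $s=0$.
- With sign $-1$, accept the proposal with probability $1-s$.

The first accepted proposal becomes $X_t$, and later rounds are ignored. Let $u_k$ be the value of recursion (3) when nothing has been accepted and $k+1$ rounds remain. Then
$$u_0=\mathbb Ew,\qquad u_{k+1}=\mathbb E\Big(\frac s{u_k}+\frac{1-s}{w}\Big)^{-1}=u_k\,\mathbb E\,\Phi(w/u_k).$$
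All $u_k$ are means of values in $[\kappa^{-1/2},\kappa^{1/2}]$, so they stay in that interval.

*Step 4 (convergence).* Let $d_k=\ln(\bar w/u_k)\in[-\lambda,\lambda]$. By (11)–(13), the numbers $\mathbb E\Phi(w/u_k)$ and $\Phi(e^{d_k})$ differ by at most $2\kappa^2/N$. Both are at least $1/\kappa$, so their logarithms differ by at most $2\kappa^3/N$.

For $|d|\le\lambda$, the number $\ln\Phi(e^d)$ lies between 0 and $d$. By (12), $|g_N(e^d)|\ge1-e^{-|d|}$. Hence
$$|\ln\Phi(e^d)|\ge\frac{1-e^{-|d|}}{2\Lambda}\ge\frac{|d|}{2\Lambda(1+|d|)}\ge\frac{|d|}{4\lambda\bar\Lambda}.$$
It follows that
$$|d_{k+1}|\le\Big(1-\frac1{4\lambda\bar\Lambda}\Big)|d_k|+\frac{2\kappa^3}N .$$
Choose $N$ with $8\lambda\bar\Lambda\kappa^3/N\le\zeta/2$ and $\ln N=O(\lambda+\ln(1/\zeta))$. Choose $J=\lceil4\lambda\bar\Lambda\ln(2\lambda/\zeta)\rceil$. Then $|d_J|\le\zeta$.

*Step 5 (all stages).* Power means are 1-Lipschitz in the supremum norm of $\ln w$, so the errors of the $H$ stages add. This gives $|\widetilde V-V|\le H\zeta/\lambda\le\varepsilon/2$, with $D=2H(J+1)$.

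For $\theta_t<0$, use order $|p|$ and exchange the two signs. This applies the same construction to $1/w$. □

## C Proof of Theorem 3

*Step 1 (conditional expectations).* Let $A=A_D\cdots A_1$ simulate the process of Lemma 2. The unitary $A_i$ acts on a fresh register $i$, which includes its garbage, and is controlled by the earlier outcomes. Embed $L^2$ isometrically by
$$|f\rangle=\sum_\omega\sqrt{\mathbb P(\omega)}\,f(\omega)\,|\omega\rangle|\psi_\omega\rangle,$$
where $|\psi_\omega\rangle$ collects the garbage along the path $\omega$. Then $|\mathbf 1\rangle=A|0\rangle$.

Let $\Pi_i$ project onto states whose registers $i+1,\dots,D$ are zero. It commutes with $A_1,\dots,A_i$. So, controlled on the first $i$ outcomes, $A\Pi_iA^\dagger$ projects the later registers onto the simulated continuation of those outcomes. Taking the inner product with that continuation gives
$$A\Pi_iA^\dagger|f\rangle=|\mathsf E_if\rangle.\tag{14}$$

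*Step 2 (the circuit).* Add a counter with values $0,\dots,M$. Represent $f\in L^2$ by $|0\rangle\otimes A^\dagger|f\rangle$, and put $e_j=|j\rangle\otimes|0\rangle$ for $1\le j\le M$. The function $\mathbf 1$ is then represented by the all-zero basis state.

Let $\bar c=\sqrt{1-c^2}$. Define a unitary $U_j$ by
$$e_j\mapsto-c\,e_j+\bar c\,\mathbf 1,\qquad\mathbf 1\mapsto\bar c\,e_j+c\,\mathbf 1 .$$
On a basis state with counter 0 whose last nonzero register is $i$, let $U_j$ multiply by $\sigma_i$. Let it fix all other basis states. It uses no queries. By (14), it maps $f\in L^2$ to $\bar c\langle\mathbf 1,f\rangle e_j+R_cf$.

Let $C_j$ be $U_j$ followed by $Z$ on $L^2$ and by the identity on $e_1,\dots,e_M$. To implement $Z$, do the following controlled on counter 0: apply $A$, query the loss, rotate a fresh qubit so that its amplitude on $|0\rangle$ is $z_D$, undo the query, and apply $A^\dagger$.

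Thus $C_M\cdots C_1$ is the block of a unitary circuit in which all the fresh qubits are zero. The circuit makes $2M$ loss queries and at most $2MD$ transition queries.

*Step 3 (its amplitude).* The vector $e_i$ is fixed until $C_i$ maps it to $-ce_i+\bar cZ\mathbf 1$. Each later $C_j$ maps $f\in L^2$ to $\bar c\langle\mathbf 1,f\rangle e_j+ZR_cf$, and fixes $e_l$ for $l\ne j$. Hence $\langle e_j,C_M\cdots C_1e_i\rangle$ equals $a_{j-i}$ for $j\ge i$ and is zero otherwise. With $\bar e=M^{-1/2}\sum_je_j$, we get
$$\langle\bar e,C_M\cdots C_1\bar e\rangle=F_M(v).$$
Algorithm 1 estimates $O(\lambda)$ such amplitudes to accuracy $\varepsilon/32$. This gives (7) and the transition count.

*Step 4 (accuracy).* We have $\|Z\|\le r:=\tanh(\lambda/4)\le1-e^{-\lambda/2}$, so $|a_k|\le r^k$. In $2F_{2M}-F_M$, the coefficient of $a_k$ is 1 for $k<M$ and lies in $[0,1]$ for all $k$. So this combination differs from the sum $\tau(v)$ in (6) by at most
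$$\frac{r^M}{1-r}\le e^{\lambda/2}\exp(-Me^{-\lambda/2})\le\frac\varepsilon{32}.$$
If all amplitude estimates succeed, then $|\hat\tau(v)-\tau(v)|\le\varepsilon/8$ at every grid point.

Some grid point has $|\tau(v)|\le1/4$. At the selected point, both $|\hat\tau|$ and $|\tau|$ are therefore at most $1/2$. On $[-1/2,1/2]$, the function $\operatorname{artanh}$ is $4/3$-Lipschitz. So $|\hat V-\widetilde V|\le\varepsilon/(3\lambda)$, and Lemma 2 gives $|\hat V-V|\le\varepsilon$. □

## D Proof of Theorem 5

The case $m=0$ is trivial, so assume $m\ge1$. If the second term attains the maximum in (8), replace $\lambda$ by 1 in the construction below. The resulting schedule is still admissible.

*Step 1 (the tree).* Let $b=\lceil8\log_2H\rceil$ and $B=2^b$. A run of $b$ fair bits with a common $\theta$ acts in (1) as a single application of $\rho_\theta$ to $B$ equally likely children. Call such a run a *level*.

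Let $h$ be the largest integer with $m(2h+1)b\le H$. Use $m$ consecutive groups of $2h+1$ levels, and let the loss ignore any leftover bits. In each group, levels $1,3,\dots,2h-1$ have $\theta=\lambda$. The even levels and level $2h+1$ have $\theta=0$. A *block* is a subtree spanning one group.

Since $m,b,\lambda=O(\log H)$, we have $h=\Omega(H/\log^2H)$. For large $H$, the number $\gamma:=4\lambda/\sqrt h$ therefore satisfies
$$\gamma\le1/2,\qquad3\sqrt\gamma\le H^{-1/5}.\tag{15}$$

Let $S\sim\mathrm{Bin}(h,1/2)$, with distribution function $F$. Define
$$q(s)=\min\{1,(2-4\lambda F(s))_+\}.$$
Every atom of $S$ has mass at most $h^{-1/2}$. Hence $y-h^{-1/2}\le\mathbb P(F(S)\le y)\le y$ for $y\in[0,1]$, and
$$\mathbb P(q(S)=1)\ge\frac1{8\lambda},\qquad\mathbb P(q(S)>0)\le\frac1{2\lambda},\qquad|q(s+1)-q(s)|\le\gamma.\tag{16}$$

*Step 2 (the random loss).* Give the root a uniform hidden bit. Label the blocks from top to bottom, using independent randomness in each. In a block whose root has bit $\beta$:

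- If $\beta=1$, place independent fair $\{0,1\}$ coins on the edges of levels $1,3,\dots,2h-1$.
- If $\beta=0$, place them on the edges of levels $2,4,\dots,2h$.
- Give each bottom vertex an independent $\mathrm{Bernoulli}(q(S))$ bit, where $S$ is the sum of the $h$ coins above it in the block.

The bottom vertices are the roots of the next blocks. The bits at the bottom of the last group define $L$.

*Step 3 (ideal values).* Along a single path, the block's bit and the running coin sum form a Markov chain. Define the *ideal value* of a vertex by applying (1) to this chain, started from the vertex's hidden state.

Suppose that the bottom vertices of a block have ideal values $v$ and $v+G/\lambda$ for bits 0 and 1, where $0\le G\le\lambda$. Just above the last level, the ideal value is $v+Gq(S)/\lambda$. Levels without coins leave it unchanged. So the root of the block has ideal value
$$v+\lambda^{-1}G\,\mathbb Eq(S)\quad\text{if }\beta=0,\qquad v+\lambda^{-1}\ln\mathbb Ee^{Gq(S)}\quad\text{if }\beta=1.$$
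The scaled gap thus starts at $G=\lambda$, and each group transforms it into
$$G'=\ln\mathbb Ee^{Gq(S)}-G\,\mathbb Eq(S).$$

By (16),
$$G'\ge G-\ln(8\lambda)-\tfrac12\ge G-\ln(14\lambda).$$
If $m$ is the first term of (8), the two ideal values at the root therefore differ by at least $1/2\ge4\varepsilon$.

In the other case $\lambda=1$, so $G\le1$. By (16), $\operatorname{Var}q(S)\ge\mathbb P(q=1)\mathbb P(q=0)\ge1/16$. Using $e^y\ge1+y+y^2/3$ for $y\ge-1$, we get
$$G'\ge\ln(1+G^2/48)\ge G^2/50 .$$
After $m$ groups the gap is at least $50^{1-2^m}\ge50\varepsilon$. In both cases it is at least $4\varepsilon$.

*Step 4 (actual values).* Given a vertex's hidden state, the states of its $B$ children are independent draws from the chain. Compare the vertex's ideal value with $\rho_\theta$ of the empirical distribution of its children's ideal values.

For $\theta>0$, the map $v\mapsto(e^{\theta v}-1)/(e^\theta-1)$ sends $[0,1]$ onto itself and has an $e^\theta$-Lipschitz inverse. For $\theta=0$, use the identity map. By Hoeffding's inequality, the two quantities differ by more than $\varepsilon/(2H)$ with probability at most
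$$2\exp\big(-B\varepsilon^2e^{-2\lambda}/(2H^2)\big)\le2e^{-H^2/2}.$$
There are at most $2^H$ internal vertices. For large $H$, with probability at least $11/12$ no vertex has such a deviation. In that case $V$ is within $\varepsilon/2$ of the root's ideal value, because each $\rho_\theta$ is 1-Lipschitz.

An $\varepsilon$-estimator that succeeds with probability $2/3$ therefore guesses the root bit with probability at least $7/12$.

*Step 5 (removing one group).* Consider an algorithm that makes $T$ queries in expectation to the bottom bits of the lowest group, never repeating a query. We simulate it exactly with an expected number of at most $3\sqrt\gamma\,T$ queries to the root bits of that group's blocks.

In each block, the simulator lazily samples *both* sets of coins: those on odd edges, used if $\beta=1$, and those on even edges, used if $\beta=0$. A new query exposes a path whose previously unseen edges form a final segment. The simulator treats that segment as follows.

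- For each pair of levels $(2j-1,2j)$ whose two edges are both new, draw one fresh coin and put it on both edges.
- If the segment begins with an even edge, give that edge its own fresh coin, and call the edge *unmatched*.

Let $S^1$ and $S^0$ be the sums of the odd and even coins on the path. Draw a fresh uniform $\xi\in[0,1]$, and form the two candidate answers $\mathbf 1\{\xi\le q(S^1)\}$ and $\mathbf 1\{\xi\le q(S^0)\}$. If they agree, return the common answer. Otherwise query $\beta$, unless it is already known, and return the corresponding answer.

The returned answer is always the one for the true $\beta$. For either value of $\beta$, each relevant edge receives a fresh independent coin when it is first seen. So the simulation is exact, however the queries are chosen.

Each query creates at most one unmatched edge. During the first $n$ queries to a block, we therefore have $|S^1-S^0|\le n$. By (16), each of these queries produces a disagreement with conditional probability at most $n\gamma$. The expected number of blocks that receive more than $n$ queries is at most $T/n$. With $n=\lceil\gamma^{-1/2}\rceil$, the expected number of root bits queried is at most
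$$(n\gamma+1/n)\,T\le3\sqrt\gamma\,T.$$

*Step 6 (conclusion).* Apply Step 5 once for each of the $m$ groups. By (15), the resulting algorithm reads the single root bit with probability $p\le H^{-m/5}T$. Until it does so, its behavior is independent of that bit. So it guesses correctly with probability at most $(1+p)/2$. Success probability $7/12$ forces $p\ge1/6$, and hence $T\ge H^{m/5}/6$. □

## E Proof of Theorem 6

We use the following case of the adversary bound (Ambainis, 2002). Suppose that every string in a set $\mathcal A$ has at least $d$ Hamming neighbors in a disjoint set $\mathcal B$, and every string in $\mathcal B$ has at least $d'$ neighbors in $\mathcal A$. Then distinguishing the two sets takes $\Omega(\sqrt{dd'})$ quantum queries.

Let $k=\lfloor1/(9\lambda\varepsilon)\rfloor\ge1$ and $N=\lceil(e^\lambda-1)k\rceil$. The input is an $N\times(H-1)$ bit matrix. The first step picks a uniform row and has $\theta_1=\lambda$. Each later step adds the next bit of that row to a running parity, and the loss is the final parity. One simulator query costs $O(1)$ bit queries.

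If $j$ rows have odd parity, then $V=\lambda^{-1}\ln(1+aj)$, where $a=(e^\lambda-1)/N\ge1/(2k)$. The values for $j=k$ and $j=k+1$ differ by
$$\frac1\lambda\ln\Big(1+\frac a{1+ak}\Big)\ge\frac1\lambda\ln\Big(1+\frac1{3k}\Big)\ge\frac1{4k\lambda}>2\varepsilon .$$
For these two sets of matrices, $d=(N-k)(H-1)$ and $d'=(k+1)(H-1)$. Since $N-k\ge(e^\lambda-2)k\ge e^\lambda k/4$, the adversary bound is $\Omega(Hke^{\lambda/2})$. □

## F Proof of Proposition 7

Call $U=(U_t)$ a *subsolution* if $U_H=L$ and all residuals
$$b_t(x)=\rho_{\theta_{t+1}}\big(U_{t+1}(Y)\big)-U_t(x),\qquad Y\sim P_{t+1}(x,\cdot),$$
are nonnegative. By monotonicity, $U_t\le V_t$, and the maximum of two subsolutions is a subsolution. We start from the subsolution with $U_t=0$ for $t<H$.

*Step 1 (exact iteration).* Let $Q_t(x,y)\propto P_t(x,y)e^{\theta_tU_t(y)}$, and define
$$U_t^+=U_t+c_t,\qquad c_t(x)=\mathbb E_Q\Big[\sum_{s=t}^{H-1}b_s(X_s)\,\Big|\,X_t=x\Big].$$
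Write $\rho$ and $\rho^Q$ for the one-step risk under $P_{t+1}$ and $Q_{t+1}$. For every function $f$,
$$\rho(U_{t+1}+f)=\rho(U_{t+1})+\rho^Q(f).\tag{17}$$
Taking $f=c_{t+1}$ and using $\rho^Q(f)\ge\mathbb E_Qf$ shows that $U^+$ is a subsolution.

Let $u_t=\lambda(V_t-U_t)$, and let $d$ be its maximum over all times and states. Taking $f=V_{t+1}-U_{t+1}$ in (17) and using $\theta_{t+1}\le\lambda$ gives
$$u_t-\lambda b_t\le\ln\mathbb E_Q[e^{u_{t+1}}\mid X_t].$$
The function $y\mapsto e^{y-d}$ is 1-Lipschitz for $y\le d$, so
$$e^{u_t-d}-\mathbb E_Q[e^{u_{t+1}-d}\mid X_t]\le\lambda b_t .$$
Summing over time and using $u_H=0$ gives $\lambda c_t\ge e^{u_t-d}-e^{-d}$. Since $y-e^{y-d}$ is increasing for $y\le d$,
$$\lambda(V_t-U_t^+)=u_t-\lambda c_t\le d-1+e^{-d}.\tag{18}$$

*Step 2 (approximate iteration).* Let $\zeta=\varepsilon/(12\lambda H)$, and suppose that $\hat U$ is within $\zeta$ of $U^+$ everywhere. Set
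$$U'_t=\big(\hat U_t-2\zeta(H-t)\big)_+\quad(t<H),\qquad U'_H=L.$$
The shift restores nonnegative residuals. So $U'$ is a subsolution with values in $[0,1]$, and $U'\ge U^+-3\zeta H$. By (18), its scaled error satisfies
$$d'\le d-1+e^{-d}+\varepsilon/4 .$$
While $d\ge1$, the error falls by at least $1/2$ per iteration. Afterwards $d'\le d^2/2+\varepsilon/4$. Starting from $d\le\lambda$, we reach $d\le\varepsilon$ after $k=O(\lambda+\log\log(1/\varepsilon))$ iterations.

*Step 3 (sampling).* To compute one entry $\hat U_t(x)$, sample paths from $Q$ by rejection, with acceptance probability at least $e^{-\lambda}$ at each step. Estimate the residuals along them by sample averages. Cap the number of rejection trials. By Hoeffding's inequality, accuracy $\zeta$ with failure probability $\eta$ costs $n=(He^\lambda\varepsilon^{-1}\ln(1/\eta))^{O(1)}$ queries and evaluations of $U$.

Evaluate entries recursively and on demand, storing each result. Use an independent seed for each iteration, time and state. The total cost is $n^{O(k)}$.

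For the analysis, define idealized tables one iteration at a time. Call an entry *bad* if its estimator, run on the preceding idealized table, errs by more than $\zeta$, and replace its estimate by the exact value. Step 2 applies to these tables.

Given all other seeds, an entry is bad with probability at most $\eta$. Those other seeds also determine whether the real run reaches the entry. So the real run reaches a bad entry with probability at most $\eta n^{O(k)}$, and otherwise it agrees with the idealized tables. Taking $\ln(1/\eta)$ to be a sufficiently large fixed power of $He^\lambda/\varepsilon$ makes this probability at most $1/3$. □

## G Proofs for Sections 4 and 7

*Proof of Corollary 4.* In round $r$, estimate each surviving arm to accuracy $2^{-r}$ with failure probability $\delta/(Kr(r+1))$. Discard any arm whose estimate exceeds the smallest by more than $2^{1-r}$.

If all estimates succeed, $i^\star$ survives, and arm $i$ is discarded once $2^{-r}<\Delta_i/4$. By Theorem 3, arm $i$ receives $\widetilde O(He^{\lambda/2}/\Delta_i)$ queries, and $i^\star$ receives no more than the last arm discarded. For regret, multiply each count by $\Delta_i$ and spend any remaining queries on the survivor. Only $O(\log T)$ rounds can start within $T$ queries.

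For the lower bounds, use the instance of Appendix D with $\lambda=\ln H$ and $\varepsilon=1/8$. Add a second arm whose constant loss is the midpoint of the two ideal root values. With probability at least $11/12$, the gap is at least $1/4-1/16\ge1/8$, and the identity of the better arm reveals the root bit. By Steps 5 and 6 of Appendix D, identification with probability $2/3$ needs $T_0=H^{m/5}/6$ queries.

If the expected regret is at most $T/48$, the worse arm receives at most $T/6$ queries in expectation. By Markov's inequality, the more frequently queried arm is then the better one with probability at least $2/3$. So $T\ge T_0$. □

*Proof of Corollary 8.* Let $V^{(\theta)}$ be the value (1) with risk aversion $\theta$ on $S$ and 0 elsewhere. The Gibbs variational principle and the chain rule for KL divergence give
$$V^{(\theta)}=\max_{Q\in\mathcal Q_S}\big\{\mathbb E_QL-\mathrm{KL}(Q\|P)/\theta\big\}.$$
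Write $\mathcal R(r)$ for (9) with $r=\ln(1/\alpha)$. The set $\mathcal Q_S$ is defined by linear constraints, and $P$ is strictly feasible when $r>0$. Lagrange duality gives the first identity below. The second holds because a maximizer above has $\mathrm{KL}(Q\|P)\le\theta$.
$$\mathcal R(r)=\inf_{\theta>0}\big\{V^{(\theta)}+r/\theta\big\},\qquad V^{(\theta)}=\max_{0\le r\le\theta}\big\{\mathcal R(r)-r/\theta\big\}.$$

In the first identity, rounding $r/\theta$ up to a multiple of $\varepsilon/2$ increases the objective by at most $\varepsilon/2$. Values $r/\theta>1$ can be omitted if the result is capped at 1. So it suffices to estimate $O(1/\varepsilon)$ values $V^{(\theta)}$, each with $\theta\le2r/\varepsilon$, to accuracy $\varepsilon/2$. Theorem 3 gives the quantum bound.

In the second identity, take $\theta=\ln H$, and let $S$ be the set of averse steps in Theorem 5 at $\varepsilon=1/8$. Rounding $r$ up to one of $\theta/16,2\theta/16,\dots,\theta$ loses at most $1/16$. Estimates of these sixteen values of $\mathcal R$ to accuracy $1/16$, each repeated a constant number of times, therefore estimate $V^{(\theta)}$ to accuracy $1/8$. By Theorem 5, one of the sixteen requires $H^{\Omega(\log H/\log\log H)}$ classical queries. □
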